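\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tr}[1]{\mathbf{Tr}\left(#1\right)}
\newcommand{\Null}[1]{\mathbf{Null}(#1)}
\newcommand{\Range}[1]{\mathbf{Range}(#1)}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Randomized Iterative Methods for Computing the Pseudoinverse\\ with an Averaged Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gower and Richt\'arik showed that a sketch-and-project iteration converges to the pseudoinverse of any $m\times n$ matrix, at a rate given by the smallest nonzero eigenvalue $\lambda_r$ of an expected projection. Acceleration later reduced the dependence of the cost on this eigenvalue from $\lambda_r^{-1}$ to $\lambda_r^{-1/2}$. We replace $\lambda_r^{-1/2}$ by the average of $\lambda_i^{-1/2}$ over all nonzero eigenvalues, for every matrix and every admissible sketching distribution. The gain can be a factor $m^{1-o(1)}$. The overhead is $m^{o(1)}$ times logarithms, and only logarithms for matrices of full column rank. Our method computes a sketch of the answer first, recursively, and uses it to remove the small eigenvalues without any dense matrix product. A variant computes the pseudoinverse of an $n\times n$ matrix $A$ of any rank, with nonzero singular values $\sigma_i$, in $\nnz(A)\,(n+\sum_i\sigma_1/\sigma_i)\,n^{o(1)}$ arithmetic operations up to logarithms. In particular, the whole resolvent of a sparse symmetric matrix at a random shift can be computed in nearly quadratic time.
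\end{abstract}
{\footnotesize {\bf MSC classes:} 15A09, 65F10, 65F20, 65F50, 68W20}

\section{Introduction}

The whole pseudoinverse of a matrix is needed when its entries are the quantities of interest, as with covariance matrices and Green's functions, or when many least squares problems share the same matrix. The singular value decomposition and the Newton--Schulz iteration work with dense matrices and gain little from sparsity of the input.

Gower and Richt\'arik~\cite{GR} proposed a randomized alternative with cheap iterations, called \texttt{SATAX}, and proved that it converges linearly for every matrix. To our knowledge, the best guarantee available for a general sketching distribution comes from the accelerated sketch-and-project method, which is due to Richt\'arik and Tak\'a\v{c} and is analyzed in~\cite{GHRS}; see also~\cite{Tu}. For particular sketches there are sharper results~\cite{DR,DLNR,DMY}, which remove the large singular values from the condition number or average over them. In all these bounds, every column of the pseudoinverse pays for the smallest singular value. For a single right-hand side this is unavoidable in the worst case when the matrix is accessed through matrix-vector products~\cite{DEM}.

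Small singular values can be deflated~\cite{Saad}, but only by multiplying with a dense basis. Dense products also limit the block Krylov algorithms for sparse inversion over finite fields~\cite{Eberly,CK}. The exponent in~\cite{CK} is the common value in the equation $\omega(\gamma)=3-\gamma$, where $\omega(\gamma)$ is the exponent of an $n\times n^\gamma\times n$ product. It was $2.2131$ when published. It falls as matrix multiplication improves, and $\omega\le 9/4$ has been announced~\cite{OAI}, but it exceeds $2$ unless $\omega=2$. Nearly quadratic time is known for special classes, such as symmetric diagonally dominant matrices~\cite{ST}.

In this paper we show that each small eigenvalue needs to be paid for about once, rather than once per column. A sketch with $k$ rows of all the columns of a symmetric inverse can be obtained from $k$ linear systems, by transposition. Once its sketch is known, a column can be computed as though about $k$ of the smallest eigenvalues were absent. We apply this recursively. Most of the work goes into making it succeed when there is a large null space, which is the case that \texttt{SATAX} was designed for.

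Several ingredients are known. Random low rank terms are used to improve conditioning in~\cite{Pan}. Computed entries of an inverse are reused in selected inversion~\cite{ET} and, for diagonally dominant matrices, in~\cite{GNY}. Soft spectral windows appear in~\cite{Musco}, and multilevel sketching, aimed at large singular values, in~\cite{DMY}. Section~\ref{sec:main} combines dual coordinate ascent~\cite{SZ}, acceleration through a proximal step~\cite{Frostig,Lin} and the reuse of a pool of sketches~\cite{DNRY}. We believe that the recursions of Sections~\ref{sec:core} and~\ref{sec:full}, and the bounds they give, are new.

\subsection{The Pseudoinverse by Sketching}

Let $A\in\R^{m\times n}$ have rank $r$, with $m,n\ge2$. We assume that $A$ has no zero row or column, since these can be deleted. For a random matrix $S\in\R^{n\times\tau}$ with distribution $\mathcal D$, let
\[
B\eqdef A^\top AS,\qquad Z\eqdef B(B^\top B)^\dagger B^\top,\qquad W\eqdef\E{Z}.
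\]
An iteration of \texttt{SATAX} draws $S$ and applies the \emph{column step}
\begin{equation}\label{eq:step}
x\ \mapsto\ x-B(B^\top B)^\dagger\left(B^\top x-(AS)^\top b\right)=x-Z(x-A^\dagger b)
\end{equation}
to each of the $m$ columns of the iterate $X_k$, where $b$ is the corresponding column of the identity. Once the sketch is \emph{prepared}, meaning that $AS$, $B$ and $(B^\top B)^\dagger$ are formed, a column step takes $O(c)$ operations, where $c$ is an almost sure bound on $\nnz(AS)+\nnz(B)+\tau^2$. We use $c$ as the unit of cost.

Our only assumption on $\mathcal D$ is
\begin{equation}\label{eq:exact}
\Null{W}=\Null{A},
\end{equation}
which follows from the hypothesis of~\cite{GR} that $\E{S(B^\top B)^\dagger S^\top}$ is positive definite. Let $1\ge\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $W$, and let $\nu$ be the smallest number with $\E{ZW^\dagger Z}\preceq\nu W$. Then $1\le\nu\le1/\lambda_r$ by~\cite[Lemma 2]{GHRS}.

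The main theorem of~\cite{GR} states that $\E{\norm{X_k-A^\dagger}_F^2}\le(1-\lambda_r)^k\norm{X_0-A^\dagger}_F^2$ whenever $\Range{X_0}\subset\Range{A^\top}$. Acceleration improves the factor $1-\lambda_r$ to $1-\sqrt{\lambda_r/\nu}$, see~\cite[Theorem 3]{GHRS}. For relative error $\epsilon$, the two results give costs of
\begin{equation}\label{eq:old}
O\Big(c\,\frac{m}{\lambda_r}\log\frac1\epsilon\Big)
\qquad\text{and}\qquad
O\Big(c\,m\sqrt{\frac{\nu}{\lambda_r}}\log\frac1\epsilon\Big).
\end{equation}
To state our result, let
\begin{equation}\label{eq:psi}
\chi\eqdef\sum_{i=1}^r\lambda_i^{-1/2},\qquad
\psi(m)\eqdef\min_{d=1,2,\dots}(2d)^{d+4}m^{1/d}=e^{O(\sqrt{\log m\log\log m})}=m^{o(1)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ have any rank, let $\mathcal D$ satisfy~\eqref{eq:exact}, and let $\epsilon,\delta\in(0,\frac12)$. There is a method which, given $\nu$ and $\chi$, draws and prepares $O(\nu\log(n/\delta))$ sketches from $\mathcal D$, performs
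\begin{equation}\label{eq:new}
\tO\left(c\,\Big(m\nu+\sum_{i=1}^r\sqrt{\frac{\nu}{\lambda_i}}\Big)\,\psi(m)\log^2\frac1\epsilon\right)
\end{equation}
further operations, and returns all entries of a matrix $X\in\R^{n\times m}$. With probability at least $1-\delta$,
\[
\norm{(X-A^\dagger)b}\le\epsilon\norm{A^\dagger b}\quad\text{for all }b\in\R^m,
\qquad\text{and so}\qquad \norm{X-A^\dagger}_F\le\epsilon\norm{A^\dagger}_F .
\]
If $A$ has full column rank, then $\psi(m)\log^2(1/\epsilon)$ can be replaced by $\log(1/\epsilon)$.
\end{theorem}

Upper bounds on $\nu$ and $\chi$ may be used in their place, in both the method and the cost. Since $\nu\le1/\lambda_r$ and $r\le m$, we have
\[
m\nu+\sum_{i=1}^r\sqrt{\nu/\lambda_i}\ \le\ 2m\sqrt{\nu/\lambda_r}\ \le\ 2m/\lambda_r .
\]
Thus, up to $\psi(m)$ and logarithms, \eqref{eq:new} is never larger than either bound in~\eqref{eq:old}. In the example of Section~\ref{sec:examples} the three bounds are $n^4$, $n^3$ and $n^{2+o(1)}$. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}, using the recursion of Section~\ref{sec:core}. Its last sentence is proved in Section~\ref{sec:full}.

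\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\nnz$ for the number of nonzero entries, and $\sigma_1\ge\dots\ge\sigma_r>0$ for the nonzero singular values of $A$. As in~\cite{GR}, operations are counted in exact arithmetic. The symbol $\tO$ hides fixed powers of $\log(mn/\delta)$ and of the logarithm of the spectral sum in the bound ($\chi$ above, $\Lambda$ below). It hides no dependence on $\epsilon$.

When $n$ is a power of two, a \emph{Hadamard sketch with $k<n$ rows} is obtained as follows. Multiply the columns of the $n\times n$ Walsh--Hadamard matrix, whose entries are $\pm1$, by independent random signs. Then sample $k$ rows uniformly with replacement and divide by $\sqrt k$. For $k=n$ the term means the identity matrix. In both cases the sketch $\Omega$ satisfies $\norm{\Omega^\top\Omega}\le n$, and $\Omega$ and $\Omega^\top$ can be applied to a vector in $O(n\log n)$ operations.

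\section{A Recursive Method Based on Sketches of the Solution}\label{sec:core}

In this section $M\in\R^{n\times n}$ is symmetric with $0\preceq M\preceq I$, and $Y\in\R^{n\times m}$. A product of $M$, $Y$ or $Y^\top$ with a vector costs at most $c_M$ operations, where $c_M\ge m+n$. We write $G\eqdef M^\dagger$ and $P\eqdef MG$, and we are given a number
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\left\{m,\Tr{G^{1/2}}\right\}.
\end{equation}
Note that $\norm{G}\le\Lambda^2$. Our goal is to compute $GY$.

\begin{theorem}\label{thm:core}
Let $\epsilon,\delta\in(0,\frac12)$. The method below performs $\tO\left(c_M\Lambda\,\psi(m)\log^2(1/\epsilon)\right)$ operations and returns $\widehat GY$ for a random matrix $\widehat G$ such that $\norm{\widehat G-G}\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

To see the idea, suppose that $M$ is invertible and that we know a sketch $\Omega x$ of the solution of $Mx=y$. Then $x$ also solves
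\begin{equation}\label{eq:idea}
(M+\gamma\Omega^\top\Omega)x=y+\gamma\Omega^\top(\Omega x),
\end{equation}
in which the small eigenvalues have been lifted. The sketches of all columns of $GY$ are given by $\Omega GY=(Y^\top G\Omega^\top)^\top$, and $G\Omega^\top$ is a problem of the same type with fewer columns.

When $M$ has a large null space, the added term need not lift the small nonzero eigenvalues. We therefore rebuild the troublesome part of $x$ directly, from a sketch of a suitably corrected vector $Cx$. The correction $C$ is itself hard to apply, and so the recursion has to evaluate products of several hard matrices.

\subsection{The method}

By padding $M$ and $Y$ with zeros, we may assume that $n$ is a power of two. Let $d$ attain the minimum in~\eqref{eq:psi}; note that $d=O(\log m)$. Set
\[
\Theta\eqdef3n\Lambda^2,\qquad
\ell\eqdef\big\lceil\log_2(\Theta^{9d^2}/\epsilon)\big\rceil,\qquad
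s_j\eqdef\big\lceil2\Lambda m^{j/d-1}\big\rceil\quad(1\le j\le d).
\]

\paragraph{Filters.} With $\mathsf T_s$ the Chebyshev polynomial of degree $s$, define the polynomials
\[
q_s(x)\eqdef\frac{1-\mathsf T_s(1-2x)}{2s^2x},\qquad
\beta(y)\eqdef\sum_{a=2\ell}^{8\ell}\binom{8\ell}{a}y^a(1-y)^{8\ell-a},
\]
and for $1\le j\le d$ let
\[
Q_j\eqdef q_{s_j}(M),\qquad U_j\eqdef Q_j^{\ell},\qquad V_j\eqdef\beta(Q_j),\qquad D_j\eqdef MU_jV_j .
\]
These matrices are symmetric and commute with each other and with $G$ and $P$. The filter $U_j$ retains only the bottom of the spectrum of $M$, and $V_j$ is a slightly wider filter.

\paragraph{Sketches.} Let $\Omega_0\eqdef Y^\top$ and $k_0\eqdef m$. For $1\le j<d$, let $\Omega_j$ be a Hadamard sketch with
\[
k_j\eqdef\min\left\{n,\ \big\lceil40\,m^{1-j/d}\ln^2(4n^2d/\delta)\big\rceil\right\}
\]
rows, and let
\[
\Pi_j\eqdef\Omega_j^\top\Omega_j,\quad
K_j\eqdef V_j(I-\Pi_j)V_j,\quad
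T_j\eqdef PK_jP,\quad
R_j\eqdef(I-T_j)^{-1}P,\quad
C_j\eqdef V_jR_jG .
\]
We show below that the inverse exists with high probability. The method uses $G$ and $R_j$ only as symbols, so it is well defined in any case. We also put $\Pi_d=C_d=0$.

\paragraph{Words.} A \emph{word of level $j$} is a formal product of the \emph{hard letters} $G,R_1,\dots,R_j$ and the \emph{easy letters} $V_1,\dots,V_j$. We use the same notation for a word and for the matrix it represents. Every letter is symmetric (for $R_j$, because $T_j$ commutes with $P$), so transposing a word reverses it. For $1\le j\le d$ and each hard letter of level $j-1$, we define two matrices that are cheap to apply:
\begin{align*}
J_j(G)&\eqdef2I-U_j, & F_j(G)&\eqdef(I-U_j)^2G,\\
J_j(R_i)&\eqdef\sum_{a=0}^{\ell-1}\big((I-U_j)K_i\big)^a, & F_j(R_i)&\eqdef J_j(R_i)(I-U_j).
\end{align*}
Despite its appearance, $F_j(G)$ is a polynomial in $M$; see~\eqref{eq:Fpoly}.

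\paragraph{The recursion.} For $0\le j<d$ and a word $w=L_p\cdots L_1$ of level $j$, the procedure $\texttt{Eval}(j,w)$ approximates the $n\times k_j$ matrix $w\,\Omega_j^\top$. It sets $X\leftarrow\Omega_j^\top$, performs the following for $t=1,\dots,p$, and returns $X$.
\begin{enumerate}
\item If $L_t$ is easy, set $X\leftarrow L_tX$.
\item If $L_t$ is hard and $j=d-1$, set $X\leftarrow F_d(L_t)X$.
\item If $L_t$ is hard and $j<d-1$, compute $\Xi\leftarrow\texttt{Eval}(j+1,\ L_1\cdots L_t\,G\,R_{j+1}V_{j+1})$ and set
\begin{equation}\label{eq:update}
\boxed{X\leftarrow F_{j+1}(L_t)\,X+J_{j+1}(L_t)\,D_{j+1}\,\Omega_{j+1}^\top\,(\Omega_j\Xi)^\top .}
\end{equation}
\end{enumerate}
Every operator is applied column by column, and no two dense matrices are multiplied. The output of the method is $\texttt{Eval}(0,G)$.

\subsection{Convergence}

We first record what the filters do.

\begin{lemma}\label{lem:filter}
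For $1\le j\le d$ the eigenvalues of $U_j$ and $V_j$ lie in $[0,1]$, and
\[
(I-U_j)P=I-U_j,\qquad \Tr{V_jP}\le2m^{1-j/d},\qquad \norm{U_j(I-V_j^2)}\le2^{1-\ell}.
\]
Furthermore, $\norm{U_dP}\le2^{-\ell}$.
\end{lemma}
\begin{proof}
For $x=\sin^2\phi$ we have $q_s(x)=\big(\sin(s\phi)/(s\sin\phi)\big)^2$. Hence $q_s(0)=1$, which gives $(I-U_j)P=I-U_j$. For $0<x\le1$ we get
\[
0\le q_s(x)\le\min\{1,1/(s^2x)\}\le1/(s\sqrt x).
\]
Summing over the nonzero eigenvalues of $M$ gives $\Tr{Q_jP}\le\Lambda/s_j\le\frac12m^{1-j/d}$. In particular $\norm{Q_dP}\le\frac12$, which proves the last claim.

For $y\in[0,1]$, the number $\beta(y)$ is the probability of at least $2\ell$ successes in $8\ell$ independent trials with success probability $y$. So $\beta(y)\in[0,1]$, and $\beta(y)\le4y$ by Markov's inequality. This gives the bound on $\Tr{V_jP}$. If $y\le\frac12$, then $y^\ell\le2^{-\ell}$. If $y\ge\frac12$, then $1-\beta(y)\le e^{-\ell}$ by Hoeffding's inequality. In both cases $y^\ell(1-\beta(y)^2)\le2^{1-\ell}$.
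\end{proof}

Apply Lemma~\ref{lem:hadamard} of the Appendix with $\Gamma=V_jP$, $h=2m^{1-j/d}$ and failure probability $\delta/d$. It shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\norm{T_j}\le\tfrac12\qquad\text{for all }1\le j<d.
\end{equation}
The rest of this subsection is deterministic and assumes~\eqref{eq:event}. We then have
\begin{equation}\label{eq:R}
\norm{R_j}\le2,\qquad R_j=PR_j,\qquad R_j=P+PK_jR_j .
\end{equation}
The next lemma shows that the part of a vector $x\in\Range M$ which survives the filter $U_j$ can be rebuilt from the $k_j$ numbers $\Omega_jC_jx$.

\begin{lemma}\label{lem:decode}
For $1\le j\le d$ we have $\norm{U_jP-D_j\Pi_jC_j}\le2^{2-\ell}\Lambda^2$.
\end{lemma}
\begin{proof}
For $j=d$ this follows from Lemma~\ref{lem:filter}. Let $j<d$ and drop the index. By the definition of $T$,
\[
PV\Pi VP=V^2P-T=(P-T)-(I-V^2)P .
\]
Using $M=MP$, $R=PR$ and $(P-T)R=P$, we obtain
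\[
D\Pi C=MU\,(PV\Pi VP)\,RG=MUG-MU(I-V^2)RG .
\]
The first term is $UP$. The second has norm at most $2^{1-\ell}\cdot2\cdot\Lambda^2$.
\end{proof}

Consequently, each hard letter can be applied cheaply once a sketch of the result is known.

\begin{lemma}\label{lem:letter}
Let $1\le j\le d$ and $L\in\{G,R_1,\dots,R_{j-1}\}$. The matrices $L$, $F_j(L)$, $J_j(L)$ and $D_j\Pi_j$ have norm at most $\Theta$, and
\begin{equation}\label{eq:letter}
L=F_j(L)+J_j(L)D_j\Pi_jC_jL+\Delta\qquad\text{with}\qquad\norm{\Delta}\le\eta\eqdef\Theta^32^{-\ell}.
\end{equation}
\end{lemma}
\begin{proof}
Write $F=F_j(L)$, $J=J_j(L)$ and $U=U_j$. We claim that
\begin{equation}\label{eq:claim}
\norm{J}\le3n\qquad\text{and}\qquad\norm{L-F-JUL}\le2^{1-\ell}.
\end{equation}
For $L=G$ we have $\norm J\le2$, and $L=F+JUL$ because $(I-U)^2+(2I-U)U=I$.

For $L=R_i$, let $H\eqdef(I-U)K_i$, so that $\norm H\le n$. Lemma~\ref{lem:filter} gives $H=PH$ and $HP=(I-U)T_i$, whence $\norm{HP}\le\frac12$. Since $H^a=(HP)^{a-1}H$ for $a\ge1$, we get $\norm J\le1+2n$. Multiplying the last identity of~\eqref{eq:R} by $I-U$ and rearranging gives
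\[
(I-H)R_i=(I-U)+UR_i .
\]
Now multiply by $J$ and use $J(I-H)=I-H^\ell$. This yields
\[
R_i-F-JUR_i=H^\ell R_i=(HP)^\ell R_i,
\]
which has norm at most $2^{1-\ell}$. This proves~\eqref{eq:claim}.

The bounds by $\Theta$ follow from $\norm G\le\Lambda^2$, $\norm{R_i}\le2$, $\norm J\le3n$ and $\norm{\Pi_j}\le n$. Finally, $L=PL$ gives
\[
\Delta=(L-F-JUL)+J(UP-D_j\Pi_jC_j)L .
\]
By Lemma~\ref{lem:decode}, $\norm\Delta\le(2+4\Theta^2)2^{-\ell}\le\eta$.
\end{proof}

We can now follow the error through the recursion.

\begin{lemma}\label{lem:error}
The output of the method is $\widehat GY$ for a matrix $\widehat G$ with $\norm{\widehat G-G}\le\epsilon$.
\end{lemma}
\begin{proof}
For each word $w$ of level $j$ we define an $n\times n$ matrix $\Phi_j(w)$. For the empty word it is $I$. If $L$ is easy, then $\Phi_j(Lw)\eqdef L\Phi_j(w)$. If $L$ is hard, then
\[
\Phi_j(Lw)\eqdef F_{j+1}(L)\Phi_j(w)+J_{j+1}(L)D_{j+1}\Pi_{j+1}\Phi_{j+1}(w')^\top,
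\]
where $w'$ is the reversal of the word $V_{j+1}R_{j+1}GLw$, and the second term is absent if $j=d-1$. As a matrix, $w'=(C_{j+1}Lw)^\top$.

If $\Xi=\Phi_{j+1}(w')\Omega_{j+1}^\top$, then $\Omega_{j+1}^\top(\Omega_j\Xi)^\top=\Pi_{j+1}\Phi_{j+1}(w')^\top\Omega_j^\top$. Hence induction, downwards on $j$ and upwards on the length of $w$, shows that $\texttt{Eval}(j,w)=\Phi_j(w)\Omega_j^\top$. We take $\widehat G=\Phi_0(G)$.

Let $e_j$ be the maximum of $\norm{\Phi_j(w)-w}$ over words of level $j$ and length at most $3j+1$, and let $e_d=0$. If $Lw$ has length at most $3j+1$, then $w'$ has length at most $3(j+1)+1$. For a hard letter $L$, equation~\eqref{eq:letter} gives
\[
\Phi_j(Lw)-Lw=F_{j+1}(L)\big(\Phi_j(w)-w\big)+J_{j+1}(L)D_{j+1}\Pi_{j+1}\big(\Phi_{j+1}(w')-w'\big)^\top-\Delta w .
\]
An easy letter does not increase the error. So the largest error $a_t$ among words of level $j$ and length $t\le3j+1$ satisfies $a_0=0$ and
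\[
a_t\le\Theta a_{t-1}+\Theta^2e_{j+1}+\Theta^{t-1}\eta,
\qquad\text{whence}\qquad a_t\le t\,\Theta^{t+1}(e_{j+1}+\eta).
\]
Since $t\le\Theta^t$ and $t\le3d-2$, this implies $e_j+\eta\le\Theta^{6d}(e_{j+1}+\eta)$. Therefore
\[
e_0\le\Theta^{6d^2}\eta\le\Theta^{9d^2}2^{-\ell}\le\epsilon .\qedhere
\]
\end{proof}

\subsection{The cost}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By~\eqref{eq:event} and Lemma~\ref{lem:error}, it remains to count operations.

The coefficients of $\mathsf T_s(1-2x)={}_2F_1(-s,s;\frac12;x)$ can be computed in $O(s)$ operations. They give those of $q_s$ and of the polynomial $\tilde q_s(x)\eqdef(1-q_s(x))/x$. The coefficients of $\beta$ take $O(\ell^2)$ operations. Since $(I-U_j)P=I-U_j$, we have
\begin{equation}\label{eq:Fpoly}
F_j(G)=\tilde q_{s_j}(M)\,(I+Q_j+\dots+Q_j^{\ell-1})\,(I-U_j).
\end{equation}
By Horner's rule, and because $\ell\ge\log_2n$, each of $U_j$, $V_j$, $D_j$, $K_j$ and $F_j(G)$ can be applied to a vector in $O(\ell s_jc_M)$ operations. As $s_i\le s_j$ for $i<j$, the matrices $J_j(R_i)$ and $F_j(R_i)$ cost $O(\ell^2s_jc_M)$ per vector.

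Consider one letter in a call of level $j$, leaving aside its recursive call. We have $k_j=\tO(m^{1-j/d})$, and $s_{j+1}\le3\Lambda m^{(j+1)/d-1}$ because $\Lambda\ge m$. So updating the $k_j$ columns of $X$ costs
\[
O(k_j\,\ell^2s_{j+1}c_M)=\tO\big(c_M\Lambda\,m^{1/d}\ell^2\big),
\]
a bound that does not depend on $j$. Forming $\Omega_j^\top$ and $\Omega_j\Xi$ costs $\tO(mc_M)$, which is within this bound.

A word evaluated at level $j$ has at most $3j+1$ letters, of which at most $2j+1<2d$ are hard. Thus there are at most $(2d)^j$ calls of level $j$, and the total number of letters processed is at most $\sum_{j<d}(3j+1)(2d)^j\le3(2d)^d$. Since $\ell=O(d^2\log(n\Lambda/\epsilon))$, the total cost is $\tO\big(c_M\Lambda(2d)^{d+4}m^{1/d}\log^2(1/\epsilon)\big)$.
\end{proof}

The simplest choice of $M$ gives a bound in terms of the singular values of $A$.

\begin{corollary}\label{cor:sparse}
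Let $A$ have any rank and let $p=\min\{m,n\}$. Given $\alpha\ge\sigma_1$ and $\Lambda\ge p+\sum_{i=1}^r\alpha/\sigma_i$, one can compute, in
\[
\tO\left(\nnz(A)\,\Lambda\,\psi(p)\log^2(1/\epsilon)\right)
\]
operations, a matrix $X$ such that $\norm{X-A^\dagger}_F\le\epsilon\norm{A^\dagger}_F$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Transposing if necessary, assume that $n=p$. Theorem~\ref{thm:core}, with $M=A^\top A/\alpha^2$, $Y=I_n$ and $c_M=O(\nnz(A))$, returns $\widehat G$ itself. Form $X=\widehat GA^\top/\alpha^2$ in $O(n\,\nnz(A))$ operations. Since $A^\top/\alpha^2=MA^\dagger$ and $GMA^\dagger=A^\dagger$, we have $X-A^\dagger=(\widehat G-G)MA^\dagger$.
\end{proof}

The usual bound for conjugate gradients or Chebyshev iteration, applied column by column, has $p\,\sigma_1/\sigma_r$ in place of $\Lambda$. For example, suppose that $m=n$, $\nnz(A)=O(n)$ and $\sigma_{r+1-i}/\sigma_1\asymp i/n$. That bound is then of order $n^3$. Deflating $n^\gamma$ singular vectors leads to the bound $n^{3-\gamma}+n^{\omega(\gamma)}$, the same balance as in~\cite{CK}. Corollary~\ref{cor:sparse} gives $n^{2+o(1)}$, which is almost the size of the output.

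\section{A Sketch-and-Project Method for Any Distribution}\label{sec:main}

We now use sketches from $\mathcal D$ to build a matrix $M$ to which Theorem~\ref{thm:core} applies.

\subsection{The method}

Let
\[
N\eqdef\lceil8\nu\ln(3n/\delta)\rceil,\qquad N'\eqdef\lceil2N\ln(48n\chi^4/\delta)\rceil .
\]
Draw and prepare independent sketches $S_1,\dots,S_N\sim\mathcal D$, with associated matrices $B_i$ and $Z_i$. Draw indices $i_1,\dots,i_{N'}$ independently and uniformly from $\{1,\dots,N\}$. The sketches and indices are drawn once and then kept fixed.

A \emph{sweep} with input $(v,b)\in\R^n\times\R^m$ starts from $x=v$ and $\xi_1=\dots=\xi_N=0\in\R^\tau$. For $i=i_1,\dots,i_{N'}$ it performs the following damped form of~\eqref{eq:step}:
\begin{equation}\label{eq:sweep}
\boxed{\zeta\leftarrow\tfrac12\Big((B_i^\top B_i)^\dagger\big(B_i^\top x-(AS_i)^\top b\big)-\xi_i\Big),\qquad
x\leftarrow x-B_i\zeta,\qquad \xi_i\leftarrow\xi_i+\zeta .}
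\end{equation}
A \emph{reversed sweep} uses the indices in the opposite order. Let $\widetilde Q$ be the matrix which maps $v$ to the final $x$ of a sweep with $b=0$. The method is that of Theorem~\ref{thm:core}, with failure probability $\delta/3$, applied to
\begin{equation}\label{eq:M}
M\eqdef\tfrac14\big(2I-\widetilde Q-\widetilde Q^\top\big),\qquad Y\eqdef MA^\dagger,\qquad \Lambda\eqdef2m+\chi\sqrt{8/N}.
\end{equation}
Although $Y$ is defined through $A^\dagger$, it can be applied without knowing $A^\dagger$.

\begin{lemma}\label{lem:sweep}
We have $0\preceq M\preceq I$ and $\Null A\subset\Null M$. Each of $M$, $Y$ and $Y^\top$ can be applied to a vector in $O(cN'+m+n)$ operations.
\end{lemma}
\begin{proof}
Put $e=x-A^\dagger b$ and $y_i=B_i\xi_i$, and regard $(e,y_1,\dots,y_N)$ as a point of the Euclidean space $\R^n\times\Range{Z_1}\times\dots\times\Range{Z_N}$. Since $(AS_i)^\top b=B_i^\top A^\dagger b$, step~\eqref{eq:sweep} replaces $(e,y_i)$ by $(e-u,y_i+u)$, where $u=\frac12(Z_ie-y_i)$. This is the map $I-\mathcal P_i$, where $\mathcal P_i$ is the orthogonal projection onto
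\[
\mathcal N_i\eqdef\{(u,0,\dots,0,-u,0,\dots,0):u\in\Range{Z_i}\},
\]
with $-u$ in the position of $y_i$. Writing $\iota v=(v,0,\dots,0)$, we thus have
\begin{equation}\label{eq:Qt}
\widetilde Q=\iota^\top(I-\mathcal P_{i_{N'}})\cdots(I-\mathcal P_{i_1})\,\iota .
\end{equation}
Hence $\norm{\widetilde Q}\le1$, the reversed sweep applies $\widetilde Q^\top$, and both matrices fix every vector of $\Null A$. A sweep costs $O(cN'+n)$, so the claims about $M$ follow.

A sweep with input $(0,b)$ ends at $x=(I-\widetilde Q)A^\dagger b$. A sweep with input $(v,0)$ ends with $(I-\widetilde Q)v=\sum_iB_i\xi_i$. Since $(A^\dagger)^\top B_i=AS_i$, it gives
\[
(A^\dagger)^\top(I-\widetilde Q)v=\sum_{i=1}^NAS_i\xi_i .
\]
Adding the corresponding results of the reversed sweeps and dividing by four yields $Yb$ and $Y^\top v$.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:spectrum}
With probability at least $1-2\delta/3$ we have $\Null M=\Null A$ and $\Tr{(M^\dagger)^{1/2}}\le\Lambda$.
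\end{lemma}
\begin{proof}
Let $\Sigma\eqdef\sum_{i=1}^NZ_i$ and $Q\eqdef(I+\Sigma)^{-1}$. By Lemma~\ref{lem:pool} of the Appendix, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:pool}
\Sigma\succeq\tfrac N2W .
\end{equation}

We next compare $\widetilde Q$ with $Q$, conditionally on the sketches. Let $\mathcal P$ be the orthogonal projection onto $\mathcal N=\mathcal N_1+\dots+\mathcal N_N$. The space $\mathcal N^\perp$ consists of the points with $y_i=Z_ie$ for all $i$. Projecting $\iota v$ onto it means minimizing $\norm{e-v}^2+e^\top\Sigma e$, so $\iota^\top(I-\mathcal P)\iota=Q$. Every factor in~\eqref{eq:Qt} fixes $\mathcal N^\perp$, and therefore
\[
\widetilde Q-Q=\iota^\top(I-\mathcal P_{i_{N'}})\cdots(I-\mathcal P_{i_1})\,\mathcal P\iota .
\]
For $u_i\in\Range{Z_i}$, let $\Psi(u_1,\dots,u_N)=(\sum_iu_i,-u_1,\dots,-u_N)/\sqrt2$. The map $\Psi$ has range $\mathcal N$, and it satisfies $\Psi\Psi^\top=\sum_i\mathcal P_i$ and $\Psi^\top\Psi\succeq\frac12I$. Hence $\sum_i\mathcal P_i\succeq\frac12\mathcal P$. For $z\in\mathcal N$ and a uniform index $i$, the vector $(I-\mathcal P_i)z$ thus lies in $\mathcal N$ and has expected squared norm at most $(1-\frac1{2N})\norm z^2$. It follows that $\mathbf E\norm{\widetilde Q-Q}_F^2\le ne^{-N'/(2N)}$. By Markov's inequality, with probability at least $1-\delta/3$,
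\begin{equation}\label{eq:close}
\norm{\widetilde Q-Q}\le\frac1{4\chi^2}\le\frac{\lambda_r}4 .
\end{equation}

Assume~\eqref{eq:pool} and~\eqref{eq:close}. For $i\le r$, the $i$th largest eigenvalue of $I-Q=\Sigma(I+\Sigma)^{-1}$ is at least
\[
\theta_i\eqdef\frac{N\lambda_i}{2+N\lambda_i}\ge\frac{\lambda_r}2 .
\]
Since $\norm{M-\frac12(I-Q)}\le\lambda_r/8$, the $i$th largest eigenvalue of $M$ is at least $\theta_i/4>0$. Together with Lemma~\ref{lem:sweep}, this gives $\Null M=\Null A$ and
\[
\Tr{(M^\dagger)^{1/2}}\le2\sum_{i=1}^r\sqrt{1+\frac2{N\lambda_i}}\le2r+\chi\sqrt{8/N}\le\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for general rank]
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:spectrum} and Theorem~\ref{thm:core} both hold. Then $GY=M^\dagger MA^\dagger=A^\dagger$, and the output $X=\widehat GY$ satisfies
\[
\norm{(X-A^\dagger)b}=\norm{(\widehat G-G)MA^\dagger b}\le\epsilon\norm{A^\dagger b}.
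\]
Summing the squares over the coordinate vectors $b$ gives the Frobenius bound.

For the cost, we first check that $m+n\le cN$. On the event~\eqref{eq:pool}, which has positive probability, the columns of the $B_i$ span $\Range{A^\top}$, and those of the $AS_i=(A^\dagger)^\top B_i$ span $\Range A$. As $A$ has no zero row or column, these matrices have at least $m+n$ nonzero entries in total, which proves the inequality. So we may take $c_M=O(cN')=\tO(cN)$. Since $N=\tO(\nu)$,
\[
c_M\Lambda=\tO\big(c\,(mN+\chi\sqrt N)\big)=\tO\big(c\,(m\nu+\chi\sqrt\nu)\big).
\]
Theorem~\ref{thm:core} now gives~\eqref{eq:new}, because $\Lambda\le2m+\chi$.
\end{proof}

\subsection{Discrete examples}\label{sec:examples}

Suppose that $\mathcal D$ is discrete and that each outcome has probability at least $p_{\min}$. Then $W\succeq p_{\min}Z$ for each outcome, so $ZW^\dagger Z\preceq Z/p_{\min}$ and $\nu\le1/p_{\min}$. Taking traces in the definition of $\nu$ gives $\nu\ge r/\tau$. For a uniform distribution, the term $m\nu$ in~\eqref{eq:new} therefore amounts to at most one pass of \texttt{SATAX} over the outcomes.

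\paragraph{Coordinate sampling.} Let $A$ have $O(1)$ nonzero entries in each row and column, and columns with norms of order one. Let $S$ be a uniformly chosen coordinate vector. Then $c=O(1)$ and $r\le\nu\le n$. The columns of $A^\top A$ also have norms of order one, so $W$ lies between two constant multiples of $(A^\top A)^2/n$, and $\lambda_i\asymp\sigma_i^4/n$.

Suppose further that $m\asymp n\asymp r$ and $\sigma_{r+1-i}^2\asymp i/n$. This is the spectrum of the incidence matrix of a square grid, but nothing else about $A$ is assumed, and both null spaces may have dimension of order $n$. Then $\lambda_r\asymp n^{-3}$ and $\sum_i\sqrt{\nu/\lambda_i}\asymp n^2\log n$. For inverse polynomial $\epsilon$, and up to logarithms, the cost bounds are as follows.
\begin{center}
\begin{tabular}{ccc}
\texttt{SATAX}~\cite{GR} & accelerated~\cite{GHRS} & Theorem~\ref{thm:main}\\\hline
\rule{0pt}{2.6ex}$n^4$ & $n^3$ & $n^{2+o(1)}$
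\end{tabular}
\end{center}
The last exponent is optimal, since the output has $mn$ entries.

\section{Full Rank Matrices}\label{sec:full}

When $M$ is invertible we can use~\eqref{eq:idea} directly. The recursion no longer branches, and the convergence is linear.

\begin{theorem}\label{thm:full}
If $M\succ0$, the conclusion of Theorem~\ref{thm:core} can be reached in $\tO(c_M\Lambda\log(1/\epsilon))$ operations.
\end{theorem}
\begin{proof}
Pad $M$ with an identity block, and $Y$ with zeros, so that $n$ is a power of two. Since $\Tr{G^{1/2}}\ge n$, doubling $\Lambda$ preserves~\eqref{eq:Lambda}. In this proof let $d=\lceil\log_2m\rceil$ and $\ell=\lceil\log_2((4n)^d\Lambda^2/\epsilon)\rceil$, and for $1\le j\le d$ let
\[
\gamma_j=(2^{-j}m/\Lambda)^2\le1,\qquad\Gamma_j=\gamma_j^{1/2}(M+\gamma_jI)^{-1/2}.
\]
From $\gamma/(x+\gamma)\le\frac12\sqrt{\gamma/x}$ we get $\Tr{\Gamma_j^2}\le2^{-j-1}m$.

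Let $\Omega_0=Y^\top$. For $1\le j<d$, let $\Omega_j$ be the Hadamard sketch of Lemma~\ref{lem:hadamard} with $h=2^{-j}m$ and failure probability $\delta/d$. Let $\Pi_j=\Omega_j^\top\Omega_j$ for these $j$, and $\Pi_d=0$. With probability at least $1-\delta$ we have $\norm{\Gamma_j(I-\Pi_j)\Gamma_j}\le\frac12$ for all $1\le j\le d$; for $j=d$ this holds because $\Tr{\Gamma_d^2}\le\frac12$. Equivalently,
\[
\tfrac12(M+\gamma_jI)\ \preceq\ M_j\eqdef M+\gamma_j\Pi_j\ \preceq\ \tfrac32(M+\gamma_jI).
\]
So the spectrum of $M_j$ lies in $[\gamma_j/2,3]$. Chebyshev iteration on this interval, with $O(\ell/\sqrt{\gamma_j})$ steps, applies a polynomial $F_j$ in $M_j$ such that $\norm{I-F_jM_j}\le2^{-\ell}$. In particular $\norm{F_j}\le4/\gamma_j$. The method computes $X_{d-1}=F_d\Omega_{d-1}^\top$, then
\[
\boxed{X_{j-1}=F_j\left(\Omega_{j-1}^\top+\gamma_j\Omega_j^\top(\Omega_{j-1}X_j)^\top\right),\qquad j=d-1,\dots,1,}
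\]
and returns $X_0$.

By induction $X_j=G_j\Omega_j^\top$, where $G_d=0$ and $G_{j-1}=F_j(I+\gamma_j\Pi_jG_j^\top)$. Since $M_jG=I+\gamma_j\Pi_jG$,
\[
G_{j-1}-G=(F_jM_j-I)G+\gamma_jF_j\Pi_j(G_j-G)^\top .
\]
Thus $\norm{G_{j-1}-G}\le2^{-\ell}\Lambda^2+4n\norm{G_j-G}$, with no second term when $j=d$. This gives $\norm{G_0-G}\le(4n)^d\Lambda^22^{-\ell}\le\epsilon$.

The matrix $X_{j-1}$ has $\tO(2^{-j}m)$ columns, and each costs $\tO(c_M\ell\,2^j\Lambda/m)$ operations. So each of the $d$ stages costs $\tO(c_M\Lambda\ell)$.
\end{proof}

If $A$ has full column rank, the matrix $M$ in~\eqref{eq:M} is positive definite on the event of Lemma~\ref{lem:spectrum}. Using Theorem~\ref{thm:full} in place of Theorem~\ref{thm:core} proves the last sentence of Theorem~\ref{thm:main}. Likewise, if $r=\min\{m,n\}$, the cost in Corollary~\ref{cor:sparse} falls to $\tO(\nnz(A)\Lambda\log(1/\epsilon))$. The following consequence needs no assumption on how the eigenvalues are distributed.

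\begin{corollary}\label{cor:resolvent}
Let $H\in\R^{n\times n}$ be symmetric with $\norm H\le1$, and let $z$ be uniform on $[-1,1]$. With probability at least $0.99$, all entries of $(H-zI)^{-1}$ can be computed, with relative error $\epsilon$ in the Frobenius norm, in $n\,(\nnz(H)+n)\log^{O(1)}(n)\log(1/\epsilon)$ operations.
\end{corollary}
\begin{proof}
Let $\mu_i$ be the eigenvalues of $H$ and let $t=1/(400n)$. The probability that $|\mu_i-z|<t$ for some $i$ is at most $1/400$. The sum of $|\mu_i-z|^{-1}$ over those $i$ with $|\mu_i-z|\ge t$ has expectation at most $n\ln(2/t)$. By Markov's inequality, $\sum_i|\mu_i-z|^{-1}\le400n\ln(800n)$ with probability at least $1-1/200$. Apply the full rank form of Corollary~\ref{cor:sparse} to $A=H-zI$, with $\alpha=2$, $\Lambda=n+800n\ln(800n)$ and $\delta=1/200$.
\end{proof}

\section{Conclusions and Future Work}

The cost of computing a pseudoinverse from sketches can be bounded by an average over the spectrum of the expected projection, for matrices of any rank. The gain is largest when few eigenvalues are close to the smallest one. There is no gain when a number of them proportional to $m$ are comparable to it.

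Some questions remain. For rank deficient matrices, we do not know whether the factor $\psi(m)$ and the second power of $\log(1/\epsilon)$ are necessary. Our methods start from scratch and, like the accelerated method, take bounds on two spectral quantities as input. Finally, the results are operation counts in exact arithmetic: we have not analyzed rounding errors or tested the methods numerically.

\section{Appendix}

The two lemmas below are of a standard kind, and we prove them in the form we need. We use two inequalities for independent, bounded, random symmetric $p\times p$ matrices $X_t$. First, for $\theta>0$ and $a\in\R$, \cite[Theorem 3.6]{Tropp} gives
\begin{equation}\label{eq:master}
\Prob{\lambda_{\max}\Big(\sum_tX_t\Big)\ge a}\le e^{-\theta a}\,\Tr{\exp\sum_t\log\E{e^{\theta X_t}}}.
\end{equation}
Second, if $\E{X_t}=0$, $\norm{X_t}\le\rho$ and $\norm{\sum_t\E{X_t^2}}\le v$, then for $a>0$, \cite[Theorem 1.4]{Tropp} gives
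\begin{equation}\label{eq:bernstein}
\Prob{\Big\|\sum_tX_t\Big\|\ge a}\le2p\exp\Big(-\frac{a^2/2}{v+\rho a/3}\Big).
\end{equation}

\subsection{Hadamard sketches}

The first lemma is a bound for approximate matrix multiplication; compare~\cite{AC,CNW}.

\begin{lemma}\label{lem:hadamard}
Let $0\preceq\Gamma\preceq I$ be a fixed $n\times n$ matrix with $\Tr{\Gamma^2}\le h$, where $h\ge1$. Let $\Omega$ be a Hadamard sketch with $k=\min\{n,\lceil20h\ln^2(4n^2/\delta)\rceil\}$ rows. Then $\norm{\Gamma(I-\Omega^\top\Omega)\Gamma}\le\frac12$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
There is nothing to prove if $k=n$. Otherwise let $g=\ln(4n^2/\delta)$, and let $z_1,\dots,z_n$ be the rows of the signed Hadamard matrix. Each $z_i$ is a vector of independent random signs. For a fixed unit vector $u$, Hoeffding's inequality gives $\Prob{(z_i^\top u)^2>2g}\le\delta/(2n^2)$. Take a union bound over $i$ and over an orthonormal eigenbasis of $\Gamma$. With probability at least $1-\delta/2$, we get $\norm{\Gamma z_i}^2\le\rho\eqdef2hg$ for all $i$.

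Condition on such signs, and let $z$ be a uniformly chosen row, so that $\E{zz^\top}=I$. The matrix $X=\Gamma zz^\top\Gamma-\Gamma^2$ satisfies $\E X=0$, $\norm X\le\rho$ and $\E{X^2}\preceq\rho\Gamma^2\preceq\rho I$. Apply~\eqref{eq:bernstein} to $k$ independent copies with $a=k/2$. Since $k\ge10\rho g$, the conclusion fails with conditional probability at most $2n\exp(-3k/(28\rho))\le2ne^{-g}\le\delta/2$.
\end{proof}

\subsection{Sums of random projections}

\begin{lemma}\label{lem:pool}
Assume~\eqref{eq:exact}, and let $Z_1,\dots,Z_N$ be independent copies of $Z$. Then $\sum_tZ_t\succeq\frac N2W$ with probability at least $1-re^{-N/(8\nu)}$.
\end{lemma}
\begin{proof}
All the matrices involved vanish on $\Null A$, so we restrict them to $\Range{A^\top}$, where $W$ is invertible. The matrices $X_t=W^{-1/2}Z_tW^{-1/2}\succeq0$ satisfy $\E{X_t}=I$ and $\E{X_t^2}\preceq\nu I$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E{e^{-\theta X_t}}\preceq e^{-\theta+\theta^2\nu/2}I$. Applying~\eqref{eq:master} to the matrices $-X_t$, with $a=-N/2$ and $\theta=1/(2\nu)$, gives
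\[
\Prob{\lambda_{\min}\Big(\sum_tX_t\Big)\le\frac N2}\le r\exp\Big(-\frac{\theta N}2+\frac{\theta^2\nu N}2\Big)=re^{-N/(8\nu)} .\qedhere
\]
\end{proof}

\end{document}
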